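\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{A Short Proof of the $\epsilon$-Nash Theorem for Finite-Rank\\ Linear-Quadratic Graphon Mean Field Games with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
Xu, Gou, Huang and Gao constructed an $\epsilon$-Nash equilibrium for scalar linear-quadratic graphon mean field games (LQ-GMFGs) with common noise, assuming a limit graphon of finite rank and either a monotonicity condition or the solvability of certain Riccati equations. This paper gives a short, self-contained proof of their theorem, for the same strategies and under the same assumptions. The cost of a deviating agent is expanded directly in the finite game, and the first-order term is estimated by Gronwall's inequality. The argument also improves the error. If $E_N$ and $E_N'$ are the approximation errors of the graphon and of the initial means, and each of the $N$ nodes carries at least $n$ agents, then $\epsilon=O(E_N^2+(E_N')^2+(Nn)^{-1})$, in place of $O(E_N+E_N'+n^{-1/2})$.

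\medskip
{\bf Keywords:} Graphon mean field game; common noise; $\epsilon$-Nash equilibrium; convergence rate.
\end{minipage}
\end{center}

\section{Introduction}

Mean field games, due to Huang, Malham\'e and Caines \cite{HMC} and to Lasry and Lions \cite{LL}, approximate a game among many similar agents by a control problem together with a consistency condition. Caines and Huang \cite{CH} extended this method to populations on large networks by means of graphons \cite{Lovasz}. In the linear-quadratic case, the limit equations split along the eigenfunctions of the graphon; see Gao, Tchuendom and Caines \cite{GTC} and Gao, Caines and Huang \cite{GCH}.

Xu, Gou, Huang and Gao \cite{XGHG} treated LQ-GMFGs in which all agents are also driven by a common noise. They assume a finite-rank graphon and a monotonicity or Riccati condition. Their main result \cite[Theorem 4.1]{XGHG} states that the strategies obtained from the limit game form an $\epsilon$-Nash equilibrium of the finite game, with
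\begin{equation}\label{delta}
\epsilon=O(\delta_K^{1/2}),\qquad \delta_K=E_N^2+(E_N')^2+\frac{1}{\min_l|\cC_l|}.
\end{equation}
Here $\cC_1,\dots,\cC_N$ are the nodal populations, and $E_N,E_N'$ are the errors defined in \eqref{errors}. Their proof passes through an auxiliary control problem for each agent, compares costs with this problem before and after a deviation, and requires a preliminary bound on the deviating control. Its central estimate uses an intermediate $N$-dimensional system and a nine-term expansion of a second moment matrix. More recently, Chen and Shi \cite{CS} obtained approximate equilibria for more general dynamics and $[0,1]$-valued graphons. They work on a Fubini extension and develop a continuation method and propagation of chaos under monotonicity conditions.

Errors smaller than the usual square-root order are known in models without a graphon. Huang and Yang \cite{HY} obtained an error inversely proportional to the number of agents for homogeneous linear-quadratic games. For entropy-regularized games with types and independent noises, Liu \cite{Liu} obtained such a term plus the square of a consistency error. Both works analyze the high-dimensional Riccati equation of the deviating agent's best response.

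The purpose of the present paper is to prove the theorem of \cite{XGHG} without any auxiliary control problem or best-response equation. Suppose that one agent changes her control by $U$. Her cost then changes by at least $R\|U\|^2$ plus a term linear in $U$, where $R>0$ is the control weight. By It\^o's product rule, the linear term involves only two small quantities: the difference $\zeta$ between the actual and the predicted network average, and her own effect $Z$ on that average. Each satisfies a closed linear equation with a small forcing term. The change in cost is therefore at least
\[
R\|U\|^2-C\rho\|U\|\ \ge\ -\frac{C^2\rho^2}{4R},\qquad \rho=E_N+E_N'+\big(N\min_l|\cC_l|\big)^{-1/2},
\]
however large $U$ is.

Our contributions, all under the assumptions of \cite{XGHG}, are as follows. Firstly, we prove the $\epsilon$-Nash theorem, and the solvability of the limit game, by basic It\^o calculus and Gronwall's inequality. No result of \cite{XGHG} is used. Secondly, the proof gives $\epsilon\le C\rho^2\le 3C\delta_K$, so the nodal populations need not grow. Finally, we observe that the monotonicity condition implies the Riccati condition, a relation left open in \cite[Remark 3.5]{XGHG}. This removes the need for the theorem of Peng and Wu \cite{PW} on forward-backward stochastic differential equations (FBSDEs).

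Several ingredients are borrowed. The model, the equations for the modes and their Riccati decoupling come from \cite{XGHG}, as do the elementary bounds on the eigenfunctions and in Lemma \ref{matrix}(ii). Averaging strategies over cells goes back to \cite{GTC}. Proposition \ref{comparison} is a perturbed form of the classical sufficiency argument for the stochastic maximum principle; Carmona and Delarue \cite{CD} use related inequalities with a quadratic gap for mean field games. The simplification comes from applying this argument along the trajectory of the finite game itself, and from estimating $\zeta$ in one step.

Section 2 contains two elementary lemmas. Section 3 describes the finite game and solves the limit game. Section 4 proves the $\epsilon$-Nash theorem. Section 5 revisits the network security example of \cite{XGHG}, and Section 6 concludes.

\medskip\noindent
\emph{Notation}: We write $\|\cdot\|_p$ for the norm of $L^p[0,1]$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,1]$, and $\one$ for the constant function $1$. The horizon $T>0$ is fixed. Given a filtration, $\cU$ is the space of progressively measurable processes with $\|u\|^2=\E\int_0^T u_t^2\,dt<\infty$, and $\cS$ is the space of continuous adapted processes with $\E\sup_t|Y_t|^2<\infty$. For a scalar or vector process $Y$, we put
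\[
\|Y\|_*=\sup_{0\le t\le T}\max_j\big(\E|Y_t^j|^2\big)^{1/2}.
\]

\section{Preliminaries}

A graphon is a symmetric measurable map $M:[0,1]^2\to[-1,1]$. It acts on $L^2[0,1]$ as the compact self-adjoint operator $(M\phi)(\alpha)=\int_0^1M(\alpha,\beta)\phi(\beta)\,d\beta$. Let $P_1,\dots,P_N$ be the consecutive intervals of length $1/N$ that partition $[0,1]$. A symmetric matrix $[m_{ql}]\in[-1,1]^{N\times N}$ defines the step graphon $M^{[N]}$, which equals $m_{ql}$ on $P_q\times P_l$.

\begin{lemma}\label{gronwall}
Let $L_t$ be a deterministic square matrix, continuous in $t$, whose absolute row sums are at most $c$. If $Y\in\cS$ and $Y_t=F_t+\int_0^tL_sY_s\,ds$, then $\|Y\|_*\le e^{cT}\|F\|_*$.
\end{lemma}
\begin{proof}
By Minkowski's inequality, the bounded function $r(t)=\max_j(\E|Y_t^j|^2)^{1/2}$ satisfies $r(t)\le\|F\|_*+c\int_0^tr(s)\,ds$. Apply Gronwall's inequality.
\end{proof}

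\begin{lemma}\label{scalar}
Let $r_0,r_1$ be continuous on $[0,T]$, and let $r_2$ and the terminal value $\Pi_T$ be real numbers. If $r_0(\cdot)$, $r_2$ and $\Pi_T$ are all nonnegative, or all nonpositive, then $-\dot\Pi=-r_2\Pi^2+r_1\Pi+r_0$ has a unique solution on $[0,T]$.
\end{lemma}
\begin{proof}
Replacing $\Pi$ by $-\Pi$ reduces the second case to the first. Consider the unique maximal solution backward from $T$. It solves the linear equation $-\dot\Pi=(r_1-r_2\Pi)\Pi+r_0$, so $\Pi\ge0$ by variation of constants. The inequality $-\dot\Pi\le r_1\Pi+r_0$ bounds it from above. Hence it does not blow up.
\end{proof}

\section{LQ-GMFGs with common noise}

Fix real constants $A,B,D,H,\eta,\Sigma,\Sigma_0$ and weights $Q,Q_T\ge0$, $R>0$. Every agent below has a square-integrable initial state, an individual Brownian motion $w$, and an independent common Brownian motion $W^0$. When she uses a control $u\in\cU$ and faces a field $\xi\in\cS$, her state and cost are
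\begin{align}
dx_t&=(Ax_t+Bu_t+D\xi_t)\,dt+\Sigma\,dw_t+\Sigma_0\,dW_t^0,\label{state}\\
J(u;\xi)&=\E\Big\{\int_0^T\big[Q(x_t-H(\xi_t+\eta))^2+Ru_t^2\big]dt+Q_T(x_T-H(\xi_T+\eta))^2\Big\}.\label{cost}
\end{align}
The finite game and the limit game differ in how the field is produced. All filtrations are completed.

\subsection{Finite population problems}

There are $K$ agents, divided into nonempty populations $\cC_1,\dots,\cC_N$ at the nodes of a graph with symmetric weights $m_{ql}\in[-1,1]$. The Brownian motions $W^0,w^1,\dots,w^K$ and the initial states $x_0^1,\dots,x_0^K$ are mutually independent. For $i\in\cC_q$ we assume that $\E x_0^i=\mu_q$, $|\mu_q|\le C_\mu$ and $\operatorname{Var}(x_0^i)\le C_\sigma$, where $C_\mu,C_\sigma$ are fixed. The admissible controls are the elements of $\cU$ for the filtration generated by all initial states and all noises.

Define the $K\times K$ matrix $G$ by
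\begin{equation}\label{G}
G_{ij}=\frac{m_{ql}}{N|\cC_l|},\qquad i\in\cC_q,\ j\in\cC_l.
\end{equation}
With $x=(x^1,\dots,x^K)^\top$, agent $i$ follows \eqref{state} with $w=w^i$, and her field is the network average $\xi=(Gx)^i$. Her cost is $J_i(u^i,u^{-i})=J(u^i;(Gx)^i)$, where $u^{-i}$ denotes the strategies of the others. The states solve a linear stochastic differential equation (SDE), so they are uniquely determined and belong to $\cS$.

\subsection{Limit graphon mean field game problems}

Let $M$ be a graphon. For each $\alpha\in[0,1]$ there is an agent with mutually independent $x_0^\alpha,w^\alpha,W^0$, whose controls are adapted to the filtration that these generate. The function $\mu(\alpha)=\E x_0^\alpha$ is measurable and $|\mu|\le C_\mu$. A \emph{solution of the limit game} consists of $W^0$-adapted fields $z^\alpha\in\cS$ and controls $u^\alpha$ such that, for a.e.\ $\alpha$, the control $u^\alpha$ minimizes $J(\cdot\,;z^\alpha)$ and
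\[
z_t^\alpha=\int_0^1M(\alpha,\beta)\,\hat x_t^\beta\,d\beta .
\]
Here $\hat x_t^\beta$ is a jointly measurable version of $\E[x_t^\beta\mid\mathcal F_T^{W^0}]$.

Put $b=B^2/(2R)$. By Lemma \ref{scalar}, the equation
\begin{equation}\label{f}
-\dot f=-bf^2+2Af+2Q,\qquad f_T=2Q_T,
\end{equation}
has a unique solution on $[0,T]$. We abbreviate
\[
a_t=A-bf_t,\qquad h_t=Df_t-2QH.
\]
An agent who expects the field $z$ uses the feedback $-\frac{B}{2R}(fx+g)$, where
\begin{equation}\label{back}
dg_t=-(a_tg_t+h_tz_t-2QH\eta)\,dt+\gamma_t\,dW_t^0,\qquad g_T=-2Q_TH(z_T+\eta).
\end{equation}
The next proposition bounds her gain from a deviation when the true field is $z+\zeta$ and the deviation moves it by $Z$. It will serve for both games.

\begin{proposition}\label{comparison}
Let $z,g\in\cS$ satisfy \eqref{back} with $\gamma$ bounded, and let $\zeta,Z\in\cS$ and $U\in\cU$. Let $x$ be the state under the field $z+\zeta$ and the feedback control $u=-\frac{B}{2R}p$, where $p=fx+g$. Put $y=x-H(z+\zeta+\eta)$. Let $x+X$ be the state, with the same initial value, under the field $z+\zeta+Z$ and the control $u+U$. Then
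\begin{equation}\label{key}
\begin{split}
J(u+U;z+\zeta+Z)-J(u;z+\zeta)\ \ge\ R\|U\|^2&+\E\int_0^T\big[h\zeta X+(Dp-2QHy)Z\big]dt\\
&-2Q_TH\,\E\big[\zeta_TX_T+y_TZ_T\big].
\end{split}
\end{equation}
\end{proposition}
\begin{proof}
The tracking error $y$ changes by $X-HZ$. Expand the squares in \eqref{cost} and discard the nonnegative terms containing $(X-HZ)^2$. The left side of \eqref{key} is then at least
\begin{equation}\label{expand}
R\|U\|^2+2\E\Big\{\int_0^T\big[Qy(X-HZ)+RuU\big]dt+Q_Ty_T(X_T-HZ_T)\Big\}.
\end{equation}
We have $\dot f+af=-Af-2Q$ by \eqref{f}, and $a+bf=A$. Hence the drift of $p$ is
\[
\dot fx+f\big(ax-bg+D(z+\zeta)\big)-ag-hz+2QH\eta=-Ap-2Qy+h\zeta .
\]
The diffusion coefficients of $p$ are bounded, and $p_T=2Q_T(y_T+H\zeta_T)$. Moreover, $\dot X=AX+BU+DZ$ and $X_0=0$. Since $Bp=-2Ru$, the product rule for $pX$ gives
\[
2Q_T\,\E\big[(y_T+H\zeta_T)X_T\big]=\E\int_0^T\big[-2RuU+DpZ-2QyX+h\zeta X\big]dt .
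\]
Substituting the resulting value of $2Q_T\E[y_TX_T]$ into \eqref{expand} yields \eqref{key}.
\end{proof}

We now construct the limit field. The following three assumptions are those of \cite{XGHG}.

\begin{assumption}\label{rank}
The operator $M$ has finite rank: $M\phi=\sum_{k=1}^d\lambda_k\langle\phi,\psi_k\rangle\psi_k$, with $\lambda_k\ne0$ and $\psi_1,\dots,\psi_d$ orthonormal.
\end{assumption}

\begin{assumption}\label{mono}
For each $k=1,\dots,d$, there are a sign $s_k\in\{-1,1\}$ and a number $\beta_k>0$ such that $s_kQ_TH>0$ and
\[
s_k\big(D\lambda_kxy-h_tx^2-b\lambda_ky^2\big)\ge\beta_kx^2\qquad\text{for all }x,y\in\R,\ t\in[0,T].
\]
\end{assumption}

\begin{assumption}\label{ric}
For each $k=1,\dots,d$, the following equation is solvable on $[0,T]$:
\begin{equation}\label{Pi}
-\dot\Pi=-b\lambda_k\Pi^2+(2a+D\lambda_k)\Pi+h,\qquad\Pi_T=-2Q_TH.
\end{equation}
\end{assumption}

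Since $|\psi_k|=|M\psi_k|/|\lambda_k|\le1/|\lambda_k|$ a.e., we may take the $\psi_k$ to be bounded. Put $c_k=\langle\one,\psi_k\rangle$ for $k\ge1$, and add the mode
\[
\psi_0=\one-\sum_{k=1}^dc_k\psi_k,\qquad\lambda_0=0,\qquad c_0=1.
\]
Then $\one=\sum_{k=0}^dc_k\psi_k$, and $M\psi_k=\lambda_k\psi_k$ for $k=0,\dots,d$. For these $k$, consider the FBSDE
\begin{equation}\label{modes}
\left\{\begin{aligned}
dz^{(k)}&=\big[(a+D\lambda_k)z^{(k)}-b\lambda_kg^{(k)}\big]dt+\Sigma_0\lambda_kc_k\,dW^0, & z_0^{(k)}&=\lambda_k\langle\mu,\psi_k\rangle,\\
dg^{(k)}&=-\big[ag^{(k)}+hz^{(k)}-2QH\eta c_k\big]dt+\gamma^{(k)}dW^0, & g_T^{(k)}&=-2Q_TH(z_T^{(k)}+\eta c_k),
\end{aligned}\right.
\end{equation}
in the filtration of $W^0$.

\begin{proposition}\label{exist}
Let Assumption \ref{rank} hold. Then Assumption \ref{mono} implies Assumption \ref{ric}. Under either of them, \eqref{modes} has a unique solution in $\cS\times\cS\times\cU$ for each $k$, and $\gamma^{(k)}$ is bounded.
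\end{proposition}
\begin{proof}
Take $(x,y)=(1,0)$ and $(0,1)$ in Assumption \ref{mono}. This shows that $h$, $b\lambda_k$ and $-2Q_TH$ are all nonpositive if $s_k=1$, and all nonnegative if $s_k=-1$. So \eqref{Pi} is solvable by Lemma \ref{scalar}. For $k=0$ it is linear, hence always solvable.

Fix $k$, omit it from the notation, and substitute $g=\Pi z+\theta$. By \eqref{Pi}, the terms in $z$ cancel from the backward equation, which becomes
\[
d\theta=\big[(b\lambda\Pi-a)\theta+2QH\eta c\big]dt+(\gamma-\Sigma_0\lambda c\Pi)\,dW^0,\qquad\theta_T=-2Q_TH\eta c.
\]
One solution is obtained by taking $\gamma=\Sigma_0\lambda c\Pi$ and solving the remaining linear ordinary differential equation. It is the only one, because the difference of two solutions, multiplied by an integrating factor, is a martingale vanishing at $T$. With $\theta$ known, the forward equation is a linear SDE for $z$.
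\end{proof}

From now on, $z,g,\gamma$ denote the function-valued processes
\begin{equation}\label{zg}
(z_t,g_t,\gamma_t)=\sum_{k=0}^d\big(z_t^{(k)},g_t^{(k)},\gamma_t^{(k)}\big)\,\psi_k,
\end{equation}
and a superscript $\alpha$ denotes their value at $\alpha$. By uniqueness, these are the processes constructed in \cite{XGHG}: $z^{(0)}=\gamma^{(0)}=0$, and $g^{(0)}$ is the function called $\mathring g$ there. They take values in a fixed finite-dimensional space of bounded functions, so linear maps in $\alpha$ commute with time integrals and stochastic integrals. Also, $\gamma$ is bounded and
\begin{equation}\label{sup}
\E\sup_t\big(\|z_t\|_\infty^2+\|g_t\|_\infty^2\big)<\infty.
\end{equation}
Multiply \eqref{modes} by $\psi_k$ and sum over $k$. We find that $(z^\alpha,g^\alpha,\gamma^\alpha)$ satisfies \eqref{back} for each $\alpha$, and that
\begin{equation}\label{forward}
dz_t=\big[a_tz_t+M(Dz_t-bg_t)\big]dt+\Sigma_0M\one\,dW_t^0,\qquad z_0=M\mu.
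\end{equation}

The following is \cite[Theorem 3.1]{XGHG}. It explains the choice of strategies in Section 4, although the proof there does not depend on it.

\begin{theorem}\label{limit}
Under Assumption \ref{rank} and either Assumption \ref{mono} or Assumption \ref{ric}, the fields $z^\alpha$ and the controls $u^\alpha=-\frac{B}{2R}(fx^\alpha+g^\alpha)$ solve the limit game.
\end{theorem}
\begin{proof}
Optimality is Proposition \ref{comparison} with $\zeta=Z=0$. Let $\hat x$ solve
\[
d\hat x=(a\hat x+Dz-bg)\,dt+\Sigma_0\one\,dW^0,\qquad\hat x_0=\mu,
\]
in the span of $\mu,\psi_0,\dots,\psi_d$. Then $d(x^\alpha-\hat x^\alpha)=a(x^\alpha-\hat x^\alpha)\,dt+\Sigma\,dw^\alpha$, so $x^\alpha-\hat x^\alpha$ is centered and independent of $W^0$. Thus $\hat x_t^\alpha=\E[x_t^\alpha\mid\mathcal F_T^{W^0}]$. By \eqref{forward}, the difference $Y=M\hat x-z$ satisfies $\dot Y=aY$ and $Y_0=0$, so $z=M\hat x$.
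\end{proof}

\section{$\epsilon$-Nash equilibrium}

Throughout this section, Assumption \ref{rank} and one of Assumptions \ref{mono} and \ref{ric} hold. Constants $C$ depend only on $T$, the coefficients in \eqref{state}--\eqref{cost}, $C_\mu$, $C_\sigma$, $M$ and $\mu$. In particular, they do not depend on the finite graph, the populations, the agent or her deviation.

\begin{definition}
A profile $(u^1,\dots,u^K)$ of feedback strategies is an $\epsilon$-Nash equilibrium if $J_i(v,u^{-i})\ge J_i(u^i,u^{-i})-\epsilon$ for every $i$ and every $v\in\cU$. As in \cite{XGHG}, the agents $j\neq i$ keep their feedback laws when agent $i$ switches to $v$.
\end{definition}

For $\phi\in L^\infty[0,1]$, let $\bar\phi\in\R^K$ be the vector of cell averages, $\bar\phi^{\,i}=N\int_{P_q}\phi(\alpha)\,d\alpha$ for $i\in\cC_q$. The strategies of \cite{XGHG} are
\begin{equation}\label{strategy}
u_t^i=-\frac{B}{2R}\big(f_tx_t^i+\bar g_t^{\,i}\big),\qquad i=1,\dots,K.
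\end{equation}
With $w=(w^1,\dots,w^K)^\top$, they produce the closed-loop system
\begin{equation}\label{closed}
dx_t=(L_tx_t-b\bar g_t)\,dt+\Sigma\,dw_t+\Sigma_0\bar\one\,dW_t^0,\qquad L_t=a_tI+DG.
\end{equation}

Let $\mu^{[N]}$ be the function equal to $\mu_q$ on $P_q$, and put
\begin{equation}\label{errors}
E_N=N\max_q\|(M-M^{[N]})\one_{P_q}\|_1,\qquad E_N'=\|\mu^{[N]}-\mu\|_1,\qquad\kappa=\frac1{N\min_l|\cC_l|}.
\end{equation}
Let $\rho=E_N+E_N'+\sqrt\kappa$. The two convergence assumptions of \cite{XGHG} are needed only to make $\rho$ tend to zero, and we state them together.

\begin{assumption}\label{conv}
$E_N\to0$ and $E_N'\to0$ as $N\to\infty$.
\end{assumption}

The network enters the proof only through the next lemma. The operator
\[
\Delta\phi=G\bar\phi-\overline{M\phi}
\]
measures the error made in replacing $M$ by $G$.

\begin{lemma}\label{matrix}
For all $i,j$ and all $\phi\in L^\infty[0,1]$:
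\begin{itemize}
\item[(i)] $|G_{ij}|\le\kappa$, $\ \sum_j|G_{ij}|\le1$ and $\sum_jG_{ij}^2\le\kappa$;
\item[(ii)] $|(G\bar\phi)^i|\le\|\phi\|_1$ and $|(\Delta\phi)^i|\le E_N\|\phi\|_\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
The first two bounds in (i) follow from \eqref{G}, and they imply the third. For $i\in\cC_q$, the symmetry of the graphons gives
\[
(G\bar\phi)^i=\sum_lm_{ql}\int_{P_l}\phi(\alpha)\,d\alpha=N\langle M^{[N]}\one_{P_q},\phi\rangle,\qquad\big(\overline{M\phi}\big)^i=N\langle M\one_{P_q},\phi\rangle .
\]
Both bounds in (ii) follow.
\end{proof}

By (i), the absolute row sums of $L_t$ are at most $C$, so Lemma \ref{gronwall} applies with a constant independent of $K$. We first compare the network averages with their prediction.

\begin{proposition}\label{field}
The solution of \eqref{closed} and the process $\zeta=Gx-\bar z$ satisfy $\|x\|_*\le C$ and $\|\zeta\|_*\le C\rho$.
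\end{proposition}
\begin{proof}
We have $\|\bar g\|_*\le C$ by \eqref{sup}, so Lemma \ref{gronwall} applied to \eqref{closed} gives the first bound. Next multiply \eqref{closed} by $G$, which commutes with $L_t$, and subtract the cell averages of \eqref{forward}. Since $Gx=\zeta+\bar z$ and $\E x_0=\overline{\mu^{[N]}}$, we obtain
\begin{align*}
\zeta_t-\int_0^tL_s\zeta_s\,ds={}&G\big(x_0-\E x_0+\Sigma w_t\big)+G\,\overline{(\mu^{[N]}-\mu)}\\
&+\Delta\Big(\mu+\int_0^t(Dz_s-bg_s)\,ds+\Sigma_0W_t^0\one\Big).
\end{align*}
The coordinates of $x_0-\E x_0+\Sigma w_t$ are independent and centered, with variances at most $C_\sigma+\Sigma^2T$. By Lemma \ref{matrix}(i), the first term on the right has $\|\cdot\|_*$-norm at most $C\sqrt\kappa$. By Lemma \ref{matrix}(ii) and \eqref{sup}, the other two have norms at most $E_N'$ and $CE_N$. Lemma \ref{gronwall} completes the proof.
\end{proof}

Now fix an agent $i$ and a control $v\in\cU$. Put $U=v-u^i$, where $u^i$ is the process \eqref{strategy} along the solution $x$ of \eqref{closed}. Let $x+X$ be the vector of states after the deviation, and put $Z=GX$.

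\begin{proposition}\label{influence}
$\|X\|_*\le C\|U\|$ and $\|Z\|_*\le C\kappa\|U\|$.
\end{proposition}
\begin{proof}
Subtracting the state equations removes the noises. We get $X_0=0$, $\dot X^j=aX^j+DZ^j$ for $j\ne i$, and $\dot X^i=AX^i+DZ^i+BU$. With $e_i$ the $i$th unit vector of $\R^K$, it follows that
\begin{equation}\label{XZ}
\dot X=(L+bf\,e_ie_i^\top)X+BUe_i,\qquad\dot Z=LZ+(bfX^i+BU)\,Ge_i.
\end{equation}
Lemma \ref{gronwall} and the Cauchy--Schwarz inequality, applied to the first equation, give the bound on $X$. The entries of $Ge_i$ are at most $\kappa$ in absolute value, so the same argument for the second equation gives the bound on $Z$.
\end{proof}

We can now prove the main result, which contains \cite[Theorem 4.1]{XGHG}.

\begin{theorem}\label{main}
Let Assumption \ref{rank} and either Assumption \ref{mono} or Assumption \ref{ric} hold. For every $N$ and all population sizes, the strategies \eqref{strategy} form an $\epsilon$-Nash equilibrium with
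\begin{equation}\label{rate}
\epsilon=C\Big(E_N^2+(E_N')^2+\frac1{N\min_l|\cC_l|}\Big).
\end{equation}
In particular, $\epsilon=O(\delta_K)$ and $\epsilon=O(\delta_K^{1/2})$, with $\delta_K$ as in \eqref{delta}. If Assumption \ref{conv} also holds, then $\epsilon\to0$ as $N\to\infty$, whether or not $\min_l|\cC_l|\to\infty$.
\end{theorem}
\begin{proof}
Averaging \eqref{back} over a cell shows that $(\bar z^i,\bar g^i,\bar\gamma^i)$ satisfies \eqref{back}. Agent $i$ faces the field $\bar z^i+\zeta^i$ before her deviation and the field $\bar z^i+\zeta^i+Z^i$ after it. Hence Proposition \ref{comparison} applies, with $p=fx^i+\bar g^i$ and $y=x^i-H((Gx)^i+\eta)$. Since $\|x\|_*+\|\bar g\|_*\le C$, we have $\|p\|_*+\|y\|_*\le C$. By \eqref{key}, the Cauchy--Schwarz inequality, Propositions \ref{field} and \ref{influence}, and $\kappa\le\sqrt\kappa\le\rho$,
\begin{align*}
J_i(v,u^{-i})-J_i(u^i,u^{-i})&\ge R\|U\|^2-C\big(\|\zeta\|_*\|X\|_*+\|Z\|_*\big)\\
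&\ge R\|U\|^2-C\rho\|U\|\ \ge\ -\frac{C^2\rho^2}{4R}.
\end{align*}
As $\rho^2\le3(E_N^2+(E_N')^2+\kappa)$, this proves \eqref{rate}, and \eqref{rate} gives $\epsilon\le C\delta_K$. Finally, $E_N\le2$ and $E_N'\le2C_\mu$, so $\delta_K$ is bounded and $\delta_K\le C\delta_K^{1/2}$. The last assertion follows from \eqref{rate}.
\end{proof}

\begin{remark}
The theorem also holds if the other agents keep their control processes rather than their feedback laws. In \eqref{XZ}, one replaces $L$ by $AI+DG$ and deletes the terms containing $bf$. Nothing else changes.
\end{remark}

\begin{example}
The order of the last term in \eqref{rate} cannot be improved. Take $M\equiv1$, $m_{ql}\equiv1$, populations of equal size and $K\ge2$, so that $\kappa=1/K$. Let $A=D=Q=\eta=\Sigma=\Sigma_0=0$ and $B=R=H=Q_T=T=1$. Let $\mu=0$, and let the initial states be standard normal. Then $E_N=E_N'=0$ and $f_t=2/(2-t)$. The function $\Pi=-f$ solves \eqref{Pi} for $\lambda_1=1$, and $z=g=0$. Hence $u_t^j=-x_0^j/2$ and $x_1^j=x_0^j/2$.

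The variable $S=\frac{\kappa}{2}\sum_{j\ne i}x_0^j$ is centered, independent of $x_0^i$ and known at time $0$, and $\E S^2\ge\kappa/8$. The deviation $v=u^i+S/2$ lowers the cost of agent $i$ by
\[
\Big(1-\frac14-\frac{(1+\kappa)^2}{4}\Big)\E S^2\ \ge\ \frac{3\kappa}{128}.
\]
\end{example}

\section{An application example in network security}

In \cite[Section 5]{XGHG}, the state is a user's level of security and the control is her investment in protection. The data are $A=D=\eta=\Sigma_0=1$, $B=R=H=2$, $Q=Q_T=3/2$, $\mu=\mu^{[N]}=\one$ and $M(\alpha,\beta)=-\cos2\pi(\alpha-\beta)$. We take $m_{ql}=M(\frac{q-1}N,\frac{l-1}N)$, so that $E_N\le\sup|M-M^{[N]}|\le2\pi/N$ and $E_N'=0$.

Here $b=1$, $f=3$, $a=-2$, $h=-3$ and $\lambda_1=\lambda_2=-1/2$. Assumption \ref{ric} therefore holds by Lemma \ref{scalar}. The eigenfunctions $\sqrt2\cos2\pi\alpha$ and $\sqrt2\sin2\pi\alpha$ are orthogonal to $\one$, so the modes $k=1,2$ vanish by uniqueness. The remaining mode is $g_t^{(0)}=-3(1+e^{2(t-T)})$. By Theorem \ref{main}, the strategies
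\[
u_t^i=-\tfrac32x_t^i+\tfrac32\big(1+e^{2(t-T)}\big)
\]
form an $\epsilon$-Nash equilibrium with $\epsilon=O(N^{-2}+(Nn)^{-1})$, where $n=\min_l|\cC_l|$. The bound \eqref{delta} gives $O(N^{-1}+n^{-1/2})$ for the same strategies.

\section{Conclusions and future work}

For the scalar finite-rank model of \cite{XGHG}, under the monotonicity or the Riccati condition, the $\epsilon$-Nash property follows from the inequality \eqref{key} and from Gronwall estimates for linear equations. Keeping the term $R\|U\|^2$ makes a preliminary bound on deviations unnecessary, and it also squares the error. Finite rank was used only to construct a solution of \eqref{back} and \eqref{forward} in a finite-dimensional space of bounded functions. Graphons of infinite rank and controlled diffusion coefficients are not treated here, and are natural next cases for the method.

\end{document}
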